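# Near-Optimal Two-Party Communication Bounds for Randomized Subspace Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized subspace approximations spend a budget of matrix-vector products on oversampling and iterations. We ask whether an algorithm that may exchange arbitrary messages can reach small canonical angles more cheaply. Let the rows of a matrix with $n$ columns be divided between two machines, and let its $k\le n/2$ leading squared singular values be separated from the rest by a relative gap $\gamma\le 1/400$. We show that, in the worst case, every randomized protocol whose messages determine the leading $k$-dimensional right singular subspace, to within $1/15$ in the sine of the largest canonical angle, exchanges
$$\Omega\big(\min\{n^2,\ nk/\sqrt\gamma\}/\log^{10}n\big)$$
bits, however many rounds it uses. On the class of matrices used in the proof, this is attained up to polylogarithmic factors. We obtain the corresponding bounds for linear systems. We also show that estimating the largest singular value to accuracy $c/n^2$, for a small constant $c$, takes $\Omega(n^2/\log^5n)$ bits. The proof builds a Gaussian sketch and a rational filter into the input matrix, so that its smallest singular value reveals the inertia of another matrix.

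## 1. Introduction

When a matrix is spread over several machines or does not fit in memory, much of the cost of a partial singular value decomposition (SVD) lies in moving data. Randomized subspace approximations [16] suit this setting because they move only thin blocks of vectors.

Concretely, let $A=[A_1;A_2]$ have $n$ columns, with $A_1$ and $A_2$ stored on different machines. Applying $A^\top A$ to $l$ vectors requires the exchange of $O(nl)$ numbers. The communication of $q$ iterations is therefore proportional to the number $lq$ of matrix-vector products. Dong, Martinsson, and Nakatsukasa [12] fix this budget and ask how to divide it between oversampling and iterations so that the canonical angles are smallest.

With Krylov acceleration, $O(k\gamma^{-1/2}\log n)$ products give small angles when the relative gap after the $k$-th singular value is $\gamma$ [19]. Alternatively, the machines can exchange their $n\times n$ Gram matrices. The better of these methods moves about $\min\{n^2,nk/\sqrt\gamma\}$ numbers, although the answer consists of only $nk$.

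In this work, we ask *how large the budget must be when it can be spent on anything*. A machine may factor its own rows, compress them nonlinearly, or send single bits over very many rounds. Lower bounds on matrix-vector products do not cover such methods. We show that they can save at most polylogarithmic factors.

### 1.1. Our Contributions

**Matching bounds for canonical angles.** For $k\le n/2$ and $\gamma\le1/400$, Theorem 6.1 shows that the cost of reaching a largest sine of $1/15$ is $\min\{n^2,nk/\sqrt\gamma\}$ bits, up to factors polylogarithmic in $n/\gamma$. The output is a $k$-dimensional subspace determined by the messages. The theorem is stated for matrices whose $k$ leading singular values equal one, so its lower bound holds for every larger class. It also bounds the product of passes and memory for streaming algorithms (Corollary 6.2).

**Near-quadratic bounds for one number and for one linear system.** Theorem 4.1 shows that estimating $\|A\|_2\le 1$ to accuracy $c/n^2$ is nearly as expensive as sending the matrix. Theorem 5.1 treats $n\times n$ systems with $k\le n$ right-hand sides and condition number $\kappa\ge10$. Solving them to a small constant accuracy takes $\Omega(\min\{n^2,nk\kappa\}/\log^{10}n)$ bits, which is again tight up to polylogarithmic factors.

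**A space-agnostic encoding of inertia.** In [12], the spectrum is used to predict the behavior of a Gaussian sketch. We use the sketch to measure the spectrum. A sketch with $l$ columns is orthogonal to some vector in the negative eigenspace of a symmetric matrix $H$ exactly when that space has dimension greater than $l$ (almost surely). Theorem 3.1 expresses this test as the near-singularity of a matrix that is affine in $H$ and only polylogarithmically larger. It also bounds the number of small singular values of that matrix, which gives the sharp dependence on $k$ and $\gamma$.

### 1.2. Related Work

Lower bounds on matrix-vector products are known for eigenvectors and low-rank approximation [25, 3, 28], and for linear systems [5, 10]. They restrict how the matrix is accessed. The multi-round bounds for distributed quadratic optimization in [1] restrict the form of the iterates.

For unrestricted algorithms, quadratic bounds are known when communication goes one way. Dagan, Kur, and Shamir [8] prove one for approximate null vectors, and Price and Xun [21] prove one for an accurate leading singular vector in a single pass. Distributed low-rank approximation in the Frobenius norm is understood [4], but that guarantee does not control canonical angles.

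With unrestricted interaction, quadratic bounds are known in three settings:

- deterministic protocols for singularity [7] and for eigenvalue counts [29];
- randomized protocols over finite fields [26, 17, 24];
- exact solutions of rational systems, whose description is itself quadratic in length [27] (see also [13]).

These arguments do not apply to randomized protocols that return approximate answers for polynomially conditioned real matrices. For such protocols, the published bounds that we know of are essentially the size of the output.

Our only tool from communication complexity is the Gap-Hamming theorem of Chakrabarti and Regev [6], which was applied to trace estimation in [18]. Counting eigenvalues with rational filters and random probes is a standard algorithmic idea [22, 11], and geometrically spaced poles go back to Newman [20]. The matrix $D$ in Section 3 is the classical triangular realization of a Blaschke product. The matrix $K$ is a discrete analogue of the operator $\partial_t+H$ on a half-line, familiar from index theory [2]. The inverse Wishart calculation follows [16]. Our contribution is to combine these into a reduction with nearly optimal conditioning.

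Section 2 defines the problems, and Section 3 constructs the encoding. Sections 4, 5, and 6 apply it to the leading singular value, to linear systems, and to singular subspaces. Technical lemmas are in Appendix A.

## 2. Problem Setup

### 2.1. Notation

Matrices are real unless stated otherwise. We write $[X,Y]$ and $[X;Y]$ for horizontal and vertical concatenation, and $\|\cdot\|$ for the Euclidean and spectral norms. We put $\sigma_{\min}(X)=\min_{\|y\|=1}\|Xy\|$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. All constants, including those in asymptotic notation, are absolute. Throughout, $n$ is larger than an absolute constant.

For matrices $V\in\mathbb R^{n\times k}$ and $Q\in\mathbb R^{n\times l}$ with orthonormal columns and $l\ge k$, the largest canonical angle is given by
$$\sin\angle_k(V,Q)=\|(I-QQ^\top)V\|.$$
When $l=k$, this is a metric on subspaces. The $k$ leading right singular vectors of $A$ form $V_k$.

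### 2.2. Protocols

Two machines share an unlimited source of randomness and exchange bits over any number of rounds. Each bit is an arbitrary measurable function of the sender's input, the earlier bits, and the shared randomness. The next speaker and the output are determined by the bits sent and the shared randomness.

The *cost* of a protocol is the maximum number of bits sent. It *solves* a problem if it succeeds with probability at least $2/3$ on every admissible input. On other inputs, we run it within the same cost and allow any output.

**Definition 2.1 (Subspace approximation).** Machine $i$ holds $A_i\in\mathbb R^{n\times n}$, and $A=[A_1;A_2]$ satisfies
$$\sigma_1=\dots=\sigma_k=1,\qquad \sigma_{k+1}^2\le1-\gamma. \tag{2.1}$$
The task is to output an orthonormal $\widehat V_k\in\mathbb R^{n\times k}$ with $\sin\angle_k(V_k,\widehat V_k)\le1/15$. The least cost is $\mathsf{Sub}(n,k,\gamma)$.

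**Definition 2.2 (Linear systems).** Machine 1 holds the first $\lfloor n/2\rfloor$ rows $(M_1,B_1)$ of $M\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times k}$. Machine 2 holds the remaining rows $(M_2,B_2)$. The singular values of $M$ lie in $[1/\kappa,1]$, and $X=M^{-1}B$ satisfies $\|X\|\le1$. The task is to output $\widehat X$ with $\|\widehat X-X\|\le1/6$. The least cost is $\mathsf{Lin}(n,k,\kappa)$.

### 2.3. The Gap-Hamming Problem

**Theorem 2.3 ([6]).** *Let the machines hold $s,s'\in\{-1,1\}^m$, respectively, with $|\langle s,s'\rangle|\ge\sqrt m$. Every protocol that determines the sign of $\langle s,s'\rangle$ has cost $\Omega(m)$.*

## 3. Space-agnostic Encoding of Inertia

Fix integers $L\ge1$ and $h\ge11$, and put $J=h(L+1)$. Let $\omega_1,\dots,\omega_J$ list the numbers $1,2^{-1},\dots,2^{-L}$, each $h$ times. Define $\phi\in\mathbb R^J$ and a lower triangular $D\in\mathbb R^{J\times J}$ by
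$$\phi_j=\sqrt{2\omega_j},\qquad D_{jj}=\omega_j,\qquad D_{ij}=\phi_i\phi_j\quad(i>j).$$
Then
$$D+D^\top=\phi\phi^\top,\qquad \|D\|\le\|D\|_F\le\|\phi\|^2\le4h. \tag{3.1}$$
For a symmetric $H\in\mathbb R^{d\times d}$ and a Gaussian $\Omega\in\mathbb R^{d\times l}$, set
$$K=\begin{bmatrix}H\otimes I_J+I_d\otimes D\\ d^{-1/2}\,\Omega^\top\otimes\phi^\top\end{bmatrix}\in\mathbb R^{(dJ+l)\times dJ}. \tag{3.2}$$

Under the assumptions below, the upper block has one approximate null vector for each negative eigenvalue of $H$. The lower block imposes $l$ random conditions on these vectors.

**Theorem 3.1.** *Let $H$ be invertible with exactly $r$ negative eigenvalues. Suppose that $\|H\|\le1$ and $\operatorname{tr}|H|^{-1}\le\tau\le2^L$.*

1. *If $l\ge r+2$, then $\sigma_{\min}(K)\ge1/(15\tau)$ with probability at least $0.99$.*
2. *If $l<r$, then $K$ has at least $r-l$ singular values in $[0,2^{-h}]$.*
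3. *If $l<r$ and $\varepsilon>0$, then with probability at least $0.99$, at most $(J+202)\lceil\varepsilon\tau\rceil$ singular values of $K$ lie in $(2^{-h},\varepsilon/2)$.*

Parts 1 and 2 turn an eigenvalue count into a test of near-singularity. Part 3 will let us carry out that test with few well-conditioned solves. Since $K$ is affine in $H$, an additive splitting of $H$ between the machines gives one of $K$ without communication.

*Proof of Theorem 3.1.* Let $H=U\Lambda U^\top$, with eigenpairs $(\lambda_i,u_i)$. Subscripts $-$ and $+$ select the indices with negative and positive eigenvalues. The corresponding row blocks $\Omega_-\in\mathbb R^{r\times l}$ and $\Omega_+$ of $U^\top\Omega$ are independent Gaussian matrices.

Write $y=\sum_iu_i\otimes y_i$ with $y_i\in\mathbb R^J$, and put
$$x_i=\phi^\top y_i,\qquad f_i=(\lambda_iI+D)y_i,\qquad w=d^{-1/2}\big(\Omega_-^\top x_-+\Omega_+^\top x_+\big).$$
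Then $\|Ky\|^2=\sum_i\|f_i\|^2+\|w\|^2$. By (3.1),
$$\|f_i\|^2=\lambda_i^2\|y_i\|^2+\lambda_ix_i^2+\|Dy_i\|^2. \tag{3.3}$$

*Part 1.* Identity (3.3) has two consequences. First, for every $i$,
$$\|y_i\|^2\le\frac{\|f_i\|^2}{\lambda_i^2}+\mathbf 1_{\{\lambda_i<0\}}\frac{x_i^2}{|\lambda_i|}.$$
Second, $\lambda_ix_i^2\le\|f_i\|^2$ when $\lambda_i>0$. Hence $z=[w;\Lambda_+^{1/2}x_+]$ satisfies $\|z\|\le\|Ky\|$.

Almost surely $\Omega_-^\top$ has full column rank. Solving the definition of $w$ for $x_-$ gives $|\Lambda_-|^{-1/2}x_-=Tz$, where
$$T=|\Lambda_-|^{-1/2}(\Omega_-^\top)^\dagger\big[\sqrt d\,I_l,\ -\Omega_+^\top\Lambda_+^{-1/2}\big].$$
Summing over $i$, we obtain
$$\|y\|^2\le\sum_i\frac{\|f_i\|^2}{\lambda_i^2}+\|Tz\|^2. \tag{3.4}$$
Recall that $\mathbb E(\Omega_-\Omega_-^\top)^{-1}=I_r/(l-r-1)$, and note that $d\le\tau$ because $\|H\|\le1$. By independence,
$$\mathbb E\|T\|_F^2=\frac{\operatorname{tr}|\Lambda_-|^{-1}\,\big(d+\operatorname{tr}\Lambda_+^{-1}\big)}{l-r-1}\le\frac{2\tau^2}{l-r-1}. \tag{3.5}$$
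Markov's inequality gives $\|T\|^2\le200\tau^2$ with probability at least $0.99$. Since every $|\lambda_i|\ge1/\tau$, (3.4) then yields $\|y\|^2\le201\tau^2\|Ky\|^2$.

*Part 2.* For $\mu\in[1/\tau,1]$, let $\xi=(\mu I+D^\top)^{-1}\phi$ and $\beta=1-\phi^\top\xi$. By (3.1) and the matrix determinant lemma,
$$(D-\mu I)\xi=-\beta\phi,\qquad \beta=\frac{\det(\mu I-D)}{\det(\mu I+D^\top)}=\prod_{j=1}^J\frac{\mu-\omega_j}{\mu+\omega_j}.$$
Every factor has modulus at most one. At least $h$ factors have $\omega_j\le\mu\le2\omega_j$, so $|\beta|\le3^{-h}$. As $\|\xi\|\ge(1-\beta)/\|\phi\|$,
$$\frac{\|(D-\mu I)\xi\|}{\|\xi\|}\le\frac{|\beta|\,\|\phi\|^2}{1-\beta}\le6h\,3^{-h}\le2^{-h}.$$

For each negative $\lambda_i$, let $\xi_i,\beta_i$ correspond to $\mu=|\lambda_i|$. Given $a\in\ker\Omega_-^\top$, put $y_i=a_i\xi_i/(1-\beta_i)$ for these indices, and $y_i=0$ for the others. Then $x_-=a$ and $x_+=0$, so $w=0$ and $\|Ky\|\le2^{-h}\|y\|$. These vectors form a space of dimension at least $r-l$.

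*Part 3.* Let $j=\lceil\varepsilon\tau\rceil$. Append independent Gaussian columns to $\Omega$ until it has $l'=r+j+1$ columns, and define $K',T',z'$ accordingly. By (3.5), with probability at least $0.99$ we have $\|T'\|_F^2\le200\tau^2/j$. In that case, at most $200j$ singular values of $T'$ exceed $1/\varepsilon$.

Impose the following linear conditions on $y$.

- Require $y_i=0$ whenever $|\lambda_i|<\varepsilon$. There are at most $\varepsilon\tau$ such indices, so this gives at most $Jj$ conditions.
- Require the $l'-l$ additional rows of $K'$ to annihilate $y$.
- Require $z'$, which is linear in $y$, to be orthogonal to the right singular vectors of $T'$ whose singular values exceed $1/\varepsilon$.

The resulting space has codimension at most $r-l+(J+202)j$. On this space, (3.4) for $K'$ gives
$$\|y\|^2\le2\varepsilon^{-2}\|K'y\|^2=2\varepsilon^{-2}\|Ky\|^2.$$
By the min-max theorem, at most $r-l+(J+202)j$ singular values of $K$ are below $\varepsilon/2$. Subtracting those found in Part 2 proves the claim. ∎

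**Remark 3.2 (Relation to prior canonical angle bounds).** The singular values of $\Omega_+\Omega_-^\dagger$ bound the tangents of the canonical angles between the negative eigenspace and the range of $\Omega$. The second block of $T$ is a weighted transpose of this matrix. As in [12], it matters that the weights and the sketch are analyzed together. Replacing the traces in (3.5) by $d\|H^{-1}\|$ would lose the sharp dependence on the gap.

## 4. A Near-quadratic Bound for the Leading Singular Value

**Theorem 4.1.** *There is a constant $c>0$ with the following property. Let machine $i$ hold $A_i\in\mathbb R^{n\times n}$, and let $A=[A_1;A_2]$ satisfy $\|A\|\le1$. Every protocol that distinguishes $\|A\|^2\ge1-n^{-20}$ from $\|A\|^2\le1-c/n^2$ has cost $\Omega(n^2/\log^5n)$.*

The output here is a single bit. The proof uses the rigidity of random matrix spectra: one eigenvalue count of a $d\times d$ matrix from the Gaussian unitary ensemble determines its scale to within $O(\sqrt{\log d}/d)$. We encode a Gap-Hamming instance in that scale.

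In this section and the next, let $L=\lceil\log_2n\rceil$, $h=10L$, and $J=h(L+1)$. Let $d$ be the largest even integer not exceeding $n/(6J)$, and put
$$m=\Big\lfloor\frac{d^2}{10^6\log d}\Big\rfloor=\Theta\Big(\frac{n^2}{\log^5n}\Big). \tag{4.1}$$

**Proposition 4.2.** *There are constants $c_1,C_1>0$ and dimensions $p\le p'$ with $p+p'\le n/2$ such that the following holds. From $s,s'\in\{-1,1\}^m$, the machines can form $K_1,K_2\in\mathbb R^{p'\times p}$, respectively, without communication. For each fixed $\alpha\in[1/n,1]$, with probability at least $0.9$, both matrices have norm at most one and $\bar K=K_1+K_2$ has these properties:*

- *If $\langle s,s'\rangle\le-\sqrt m$, then $\sigma_{\min}(\bar K)\ge c_1/n$.*
- *If $\langle s,s'\rangle\ge\sqrt m$, then $\sigma_{\min}(\bar K)\le n^{-10}$, and at most $C_1\alpha n\log^2n$ singular values lie in $(n^{-10},\alpha)$.*

*Proof of Proposition 4.2.* Let $W_0,\dots,W_m$ be shared independent copies of the $d\times d$ random matrix of Lemma A.1. The machines form
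$$H_1=\frac16\Big(I-\frac{W_0}{\sqrt2}-\frac1{2\sqrt m}\sum_{i=1}^ms_iW_i\Big),\qquad H_2=-\frac1{12\sqrt m}\sum_{i=1}^ms_i'W_i.$$
Put $\rho=\langle s,s'\rangle/m$ and $\nu=\sqrt{1+\rho/2}$. The $W_i$ are centered and jointly normal, so
$$H=H_1+H_2=\tfrac16(I-\nu W),$$
where $W$ has the same distribution as $W_0$. Note that $1/\nu\in[0.81,1.42]$. By Lemma A.1(c), $\|H_1\|+\|H_2\|\le1$ with probability at least $0.99$.

*Bounding the trace.* An eigenvalue of $H$ in $[-\eta,\eta]$ corresponds to an eigenvalue of $W$ within $9\eta$ of $1/\nu$. Hence
$$\mathbb E\,\#\{i:|\lambda_i|\le\eta\}\le30\eta d\qquad\text{for all }\eta>0.$$
This follows from Lemma A.1(a) when $\eta\le1/30$, and is trivial otherwise. In particular, with probability at least $0.99$, every $|\lambda_i|^{-1}$ is at most $3000d$. Integrating the same bound gives
$$\mathbb E\sum_i\min\{|\lambda_i|^{-1},3000d\}\le d+30d\log(3000d).$$
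By Markov's inequality, there is a constant $C_0$ such that $\operatorname{tr}|H|^{-1}\le\tau:=C_0d\log d$ with probability at least $0.98$. Our parameters satisfy $h\tau=O(n)$, so $\tau\le2^L$ for large $n$.

*Locating the inertia.* Let $N(t)$ count the eigenvalues of $W$ above $t$, and set $l=\lfloor\mathbb EN(1)\rfloor$. The number of negative eigenvalues of $H$ is $r=N(1/\nu)$.

If $\rho\ge m^{-1/2}$, then $1/\nu\le1-1/(6\sqrt m)$. If $\rho\le-m^{-1/2}$, then $1/\nu\ge1+1/(6\sqrt m)$. By Lemma A.1(a), the difference $\mathbb Er-\mathbb EN(1)$ has the sign of $\rho$ and modulus at least
$$\frac d{48\sqrt m}\ge20\sqrt{\log d}.$$
By Lemma A.1(b) and Chebyshev's inequality, $|r-\mathbb Er|\le10\sqrt{\log d}$ with probability at least $0.99$. Then $r>l$ in the positive case, and $r\le l-2$ in the negative case.

*Forming the matrices.* Draw a shared Gaussian $\Omega\in\mathbb R^{d\times l}$, and let $K$ be as in (3.2). Put
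$$\bar K=\frac K{11h},\qquad K_2=\frac{[H_2\otimes I_J;\,0]}{11h},\qquad K_1=\bar K-K_2.$$
Machine $i$ can form $K_i$ alone. The dimensions $p=dJ$ and $p'=dJ+l$ satisfy $p+p'\le3dJ\le n/2$.

With probability at least $0.99$, we have $\|\Omega\|\le3\sqrt d$ [9]. Both $K_i$ then have norm at most $(1+4h+6\sqrt h)/(11h)\le1$.

Finally, condition on $H$ and apply Theorem 3.1 with $\varepsilon=22h\alpha$. The stated properties follow from $h\tau=O(n)$, $2^{-h}\le n^{-10}$, and $(J+202)\lceil\varepsilon\tau\rceil=O(\alpha n\log^2n)$. The failure probabilities sum to at most $0.06$. ∎

We pass from small singular values to leading ones as follows. If machine $i$ holds $E_i$ with $\|E_i\|\le1$, it can form $A_i=\big(\tfrac12(I-E_i^\top E_i)\big)^{1/2}$. With $E=[E_1;E_2]$,
$$A^\top A=I-\tfrac12E^\top E. \tag{4.2}$$

*Proof of Theorem 4.1.* Apply (4.2) to $E_1=\tfrac12[K_1,-I]$ and $E_2=\tfrac12[K_2,I]$, and pad each $A_i$ with zeros to order $n$. By Proposition 4.2 and Lemma A.2, with probability at least $0.9$ we have $\sigma_{\min}(E)\le n^{-10}$ in the positive case, and $\sigma_{\min}(E)\ge c_1/(6n)$ in the negative case.

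Since $\|A\|^2=1-\tfrac12\sigma_{\min}(E)^2$, a constant number of runs of the protocol solves the Gap-Hamming problem. Theorem 2.3 and (4.1) complete the proof. ∎

## 5. Bounds for Linear Systems

The matrix $\bar K$ is badly conditioned. However, in the positive case, only about $n/\kappa$ of its singular values lie between $n^{-10}$ and $1/\kappa$. Inverse iteration with that many vectors therefore detects near-singularity using only systems of condition number $\kappa$.

**Theorem 5.1.** *For $1\le k\le n$ and $\kappa\ge10$,*
$$\mathsf{Lin}(n,k,\kappa)=\Omega\big(\min\{n^2,nk\kappa\}/\log^{10}n\big).$$

*Proof of Theorem 5.1.* The cost is nondecreasing in $\kappa$, so we may assume $\kappa\le n$. Set $\alpha=9/\kappa$, and work on the event of Proposition 4.2. Let $b=\lfloor C_1\alpha n\log^2n\rfloor+1\le n^2$, and draw a shared Gaussian $G\in\mathbb R^{p\times b}$. Define
$$F=(I+\alpha^{-2}\bar K^\top\bar K)^{-1},\qquad Z_t=F^tG\quad(0\le t\le h).$$

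*Computing the iterates.* Put
$$S_1=\begin{bmatrix}\alpha I&K_1^\top\\-K_1&\alpha I\end{bmatrix},\qquad S_2=\begin{bmatrix}0&K_2^\top\\-K_2&0\end{bmatrix},\qquad M=\frac13\begin{bmatrix}S_1&-I\\S_2&I\end{bmatrix}.$$
The sum $S_1+S_2$ is $\alpha I$ plus a skew-symmetric matrix, so its singular values are at least $\alpha$. Lemma A.2 gives $\sigma_{\min}(M)\ge\alpha/9=1/\kappa$. Also $\|M\|\le\sqrt7/3\le1$.

Each machine holds one block row of $M$. The order is $2(p+p')\le n$, and we pad it to $n$ with identity equations. For any $Z$ with $p$ rows, the first $p$ rows of the solution of $MX=[\alpha Z/3;\,0]$ equal $FZ$, and $\|X\|\le3\|Z\|$.

With probability $1-o(1)$, we have $\|G\|\le n^2$. Starting from $\widehat Z_0=G$, the machines apply $F$ to groups of at most $k$ columns. For each group they use Lemma A.3, with $R=6n^2$, error $n^{-8}$, and failure probability $n^{-3}$. Each step then has total error at most $n^{-7}$. Since $\|F\|\le1$, induction shows that, with probability $1-o(1)$, the bound $R$ remains valid and
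$$\|\widehat Z_t-Z_t\|\le tn^{-7}\le n^{-6}\qquad(t\le h). \tag{5.1}$$
The total cost is
$$O\big(\lceil b/k\rceil\log^3n\big)\cdot\mathsf{Lin}(n,k,\kappa). \tag{5.2}$$

The machines answer "positive" exactly when there is a unit vector $a\in\mathbb R^b$ with
$$\|\widehat Z_ha\|\ge1/400,\qquad\|(\widehat Z_{h-1}-\widehat Z_h)a\|\le3n^{-6}. \tag{5.3}$$
This test needs no further communication.

*The positive case.* Let $V$ contain the right singular vectors of $\bar K$. Fewer than $b$ rows of $V^\top G$ correspond to singular values in $(n^{-10},\alpha)$. Choose a unit vector $a$ annihilated by these rows, as a function of these rows only. The other entries of $g=V^\top Ga$ are then independent standard normal variables. With probability at least $0.98$, we have $\|g\|\le10\sqrt n$, and the entry belonging to $\sigma_{\min}(\bar K)$ has modulus at least $1/100$.

For a singular value $\sigma$, put $\zeta=\sigma^2/\alpha^2$. The matrices $F^h$ and $F^{h-1}-F^h$ multiply the corresponding entry by $(1+\zeta)^{-h}$ and $\zeta(1+\zeta)^{-h}$, respectively.

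- If $\sigma\le n^{-10}$, then $\zeta\le n^{-18}$. The first multiplier is at least $1/2$, and the second is at most $n^{-18}$.
- If $\sigma\ge\alpha$, the second multiplier is at most $2^{1-h}\le2n^{-10}$.

Thus $\|Z_ha\|\ge1/200$ and $\|(Z_{h-1}-Z_h)a\|\le n^{-6}$. Together with (5.1), this gives (5.3).

*The negative case.* Suppose that $a$ satisfies (5.3). By (5.1), $\|Z_ha\|\ge1/800$ and $\|(Z_{h-1}-Z_h)a\|\le5n^{-6}$. But
$$\|(Z_{h-1}-Z_h)a\|=\alpha^{-2}\|\bar K^\top\bar KZ_ha\|\ge\frac{c_1^2}{800n^2},$$
which is a contradiction for large $n$.

The protocol therefore solves the Gap-Hamming problem with error at most $0.12+o(1)$. By Theorem 2.3, the cost (5.2) is $\Omega(n^2/\log^5n)$. Since
$$\lceil b/k\rceil=O\big(\max\{1,n/(k\kappa)\}\log^2n\big),$$
the theorem follows. ∎

## 6. Matching Bounds for Canonical Angles

**Theorem 6.1.** *There are constants $c,C>0$ such that, for $1\le k\le n/2$ and $0<\gamma\le1/400$,*
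$$\frac{c}{\log^{10}n}\min\Big\{n^2,\frac{nk}{\sqrt\gamma}\Big\}\ \le\ \mathsf{Sub}(n,k,\gamma)\ \le\ C\log^2\Big(\frac n\gamma\Big)\min\Big\{n^2,\frac{nk}{\sqrt\gamma}\Big\}.$$

The theorem identifies two regimes, each up to polylogarithmic factors. For $\gamma\ge(k/n)^2$, Chebyshev iteration on $k$ Gaussian vectors is optimal. For smaller gaps, nothing improves on exchanging the Gram matrices.

*Proof of Theorem 6.1. Lower bound.* Put $\kappa=1/(2\sqrt\gamma)\ge10$. By Theorem 5.1, it suffices to show that
$$\mathsf{Lin}(n-k,k,\kappa)\le\mathsf{Sub}(n,k,\gamma). \tag{6.1}$$
Given a system $MX=B$ of order $n-k$, apply (4.2) with $E_i=[M_i,-B_i]/\sqrt2$. Here $\|E\|\le1$, because $\|B\|=\|MX\|\le1$. Moreover $EE^\top\succeq I/(2\kappa^2)$. Hence $A$ satisfies (2.1), and
$$\operatorname{range}(V_k)=\ker E=\{[Xa;a]:a\in\mathbb R^k\}.$$

Suppose that $\sin\angle_k(V_k,\widehat V_k)\le1/15$, and let $[u;a]$ be a unit vector in the range of $\widehat V_k$. The matrix $[I,-X]$ annihilates $V_k$ and has norm at most $\sqrt2$. Therefore $\|u-Xa\|\le\sqrt2/15$, and
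$$1\le\|[Xa;a]\|+\|u-Xa\|\le\sqrt2\,\|a\|+\sqrt2/15.$$
In particular $a\ne0$, so the range of $\widehat V_k$ is the graph of a matrix $\widehat X$. It satisfies
$$\|\widehat X-X\|\le\frac{\sqrt2/15}{1/\sqrt2-1/15}<\frac16.$$
This proves (6.1).

*Upper bound by exchanging Gram matrices.* The machines send their matrices $A_i^\top A_i$, rounded so that the sum has error at most $\gamma/450$. This takes $O(n^2\log(n/\gamma))$ bits. Lemma A.4 with $Q=I$ gives the required angle.

*Upper bound by iteration.* Let $Y=2A^\top A/(1-\gamma)-I$. It has the eigenvalue $y_0=(1+\gamma)/(1-\gamma)$ on the range of $V_k$, and its other eigenvalues lie in $[-1,1]$. Write $T_t,U_t$ for the Chebyshev polynomials. Let $q$ be the least integer with $T_q(y_0)\ge10^4n^2$. Then $q=O(\gamma^{-1/2}\log n)$ and $T_q(y_0)=O(n^2)$.

Starting from a shared Gaussian $X_0\in\mathbb R^{n\times k}$, the machines exchange rounded products $A_i^\top A_iX_t$ and both compute
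$$X_1=YX_0+\Delta_1,\qquad X_{t+1}=2YX_t-X_{t-1}+\Delta_{t+1}.$$
They choose the rounding so that $\|\Delta_t\|\le\delta:=1/(10^3nq^2)$. Solving the recurrence gives
$$X_q=T_q(Y)X_0+\sum_{t=1}^qU_{q-t}(Y)\Delta_t,\qquad\|U_{q-t}(Y)\|\le qT_q(y_0).$$

Let $\Omega_1=V_k^\top X_0$. We have $\mathbb P\{\|\Omega_1^{-1}\|\ge x\}\le2.35\sqrt k/x$ [23]. With probability at least $2/3$, therefore, $\|\Omega_1^{-1}\|\le20\sqrt k$ and $\|X_0\|_F\le3\sqrt{nk}$. On this event,
$$\Big\|\frac{X_q\Omega_1^{-1}}{T_q(y_0)}-V_k\Big\|\le20\sqrt k\Big(\frac{3\sqrt{nk}}{T_q(y_0)}+q^2\delta\Big)<\frac1{15},$$
so an orthonormal basis of $X_q$ is a valid output. On the same event, all iterates have norm $O(n^3)$, so $O(\log(n/\gamma))$ bits per entry suffice. The cost is $O(nkq\log(n/\gamma))$. ∎

Combining (6.1) with the upper bound shows that Theorem 5.1 is also tight up to factors polylogarithmic in $n\kappa$.

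**Corollary 6.2 (Passes and memory).** *Let $k\le n/2$ and $\gamma\le1/400$. Suppose that a randomized algorithm solves the problem of Definition 2.1 in $q$ passes over the rows of $A$. Suppose also that it retains $S$ bits between rows, and that its final state and random bits determine its output. Then*
$$qS=\Omega\big(\min\{n^2,nk/\sqrt\gamma\}/\log^{10}n\big).$$

*Proof of Corollary 6.2.* Two machines simulate each pass by sending the memory state twice. ∎

For memory of $nl$ words of $O(\log n)$ bits, the corollary gives $lq\gtrsim\min\{n,k/\sqrt\gamma\}$ up to logarithms. The budget studied in [12] is thus necessary even for algorithms that never form a matrix-vector product.

**Remark 6.3 (Oversampled outputs).** Suppose that a protocol returns an orthonormal $\widehat V_l$, with $l\ge k$ and $\sin\angle_k(V_k,\widehat V_l)\le\sqrt\gamma/30$. The machines can exchange their compressed Gram matrices with total error $\gamma/900$, using $O(l^2\log(n/\gamma))$ bits. By Lemma A.4, this solves the problem of Definition 2.1. The lower bound therefore holds for such protocols after subtracting this term.

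**Remark 6.4 (Finite-precision inputs).** Each machine can round its entries to $O(\log(n/\gamma))$ bits so that $A^\top A$ changes by at most $\gamma/10^4$. The relative gap remains at least $\gamma/2$. By Lemma A.4, the leading subspace moves by a sine of less than $1/60$. The lower bound therefore also holds for protocols that reach a sine of $1/20$ on inputs of this precision and gap.

## 7. Discussion, Limitations, and Future Directions

We determined, up to polylogarithmic factors, the two-party randomized communication cost of approximating a leading singular subspace and of solving a linear system. The bounds allow any number of rounds and extend to the point where nearly the whole matrix must be sent.

The results have several limitations.

- The factor $\log^{10}n$ makes the lower bounds asymptotic statements, and we have not tried to minimize it.
- They are worst-case over the spectrum below the gap, whereas the prior bounds of [12] apply to each given spectrum.
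- They require a small constant angle for $k$-dimensional outputs, and an angle of order $\sqrt\gamma$ for oversampled outputs.
- Our matrices are nearly singular rather than exactly singular. Theorem 4.1 therefore does not settle the randomized complexity of exact singularity testing over the integers.

Two further questions remain open here. One is the cost of estimating only the leading singular value at accuracies between $n^{-2}$ and a constant. The other is a version of Theorem 6.1 for each prescribed spectrum.

## Appendix A. Technical Lemmas

**Lemma A.1 (Gaussian unitary ensemble).** *Let $d$ be even and sufficiently large. Let $\Gamma$ be a GUE matrix of order $d/2$, normalized to have limiting spectrum $[-2,2]$, and put*
$$W=\begin{bmatrix}\operatorname{Re}\Gamma&-\operatorname{Im}\Gamma\\ \operatorname{Im}\Gamma&\operatorname{Re}\Gamma\end{bmatrix}.$$
*Let $N(t)$ count the eigenvalues of $W$ above $t$. For $1/2\le t\le t'\le7/4$:*

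- *(a) $(t'-t)d/8\le\mathbb EN(t)-\mathbb EN(t')\le(t'-t)d/2$;*
- *(b) $\operatorname{Var}N(t)\le\log d$;*
- *(c) $\|W\|\le3$ with probability at least $0.995$.*

*Proof.* The real symmetric matrix $W$ has the eigenvalues of $\Gamma$, each twice. The normalized mean eigenvalue density of $\Gamma$ converges to $\sqrt{4-t^2}/(2\pi)$, uniformly on compact subsets of $(-2,2)$ [14]. On $[1/2,7/4]$, this limit lies in $[0.15,0.32]$, which gives (a).

Uniformly on the same sets, the number of eigenvalues of $\Gamma$ above $t$ has variance $(1+o(1))\log d/(2\pi^2)$ [15]. Multiplying by four gives (b). Part (c) follows from the convergence of $\|\Gamma\|$ to $2$ in probability [9]. ∎

**Lemma A.2 (From sums to row blocks).** *Let $S=S_1+S_2$ with $\|S_2\|\le1$, and let $P=[S_1,-I;\ S_2,I]$. Then*
$$\tfrac13\min\{1,\sigma_{\min}(S)\}\le\sigma_{\min}(P)\le\sigma_{\min}(S).$$

*Proof.* The upper bound follows from $P[u;S_1u]=[0;Su]$. For the lower bound, we may assume that $\alpha=\min\{1,\sigma_{\min}(S)\}$ is positive. Let $P[u;v]=f=[f_1;f_2]$. Then $Su=f_1+f_2$ and $v=f_2-S_2u$. Hence $\|u\|\le\sqrt2\|f\|/\alpha$, and
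$$\|[u;v]\|\le\sqrt2\|u\|+\|f\|\le3\|f\|/\alpha.\qquad∎$$

**Lemma A.3 (Iterative refinement).** *In Definition 2.2, replace the assumption $\|X\|\le1$ by $\|X\|\le R$, where both machines know $R$. For every integer $t\ge1$ and $0<\delta\le1/2$, they can reach error $2^{-t}R$, with probability at least $1-\delta$, at cost $O(t\log(t/\delta))\cdot\mathsf{Lin}(n,k,\kappa)$.*

*Proof.* Rescale so that $R=1$, and run the protocol independently $O(\log(t/\delta))$ times. With probability at least $1-\delta/t$, more than half of the outputs are within $1/6$ of $X$. Choose an output $\widehat X$ that is within $1/3$ of more than half of the outputs. Then $\|\widehat X-X\|\le1/2$.

Machine $i$ now replaces $B_i$ by $2(B_i-M_i\widehat X)$, without communication. The new solution $2(X-\widehat X)$ again has norm at most one. Repeating this $t$ times and summing the rescaled outputs proves the lemma. ∎

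**Lemma A.4 (Rayleigh–Ritz extraction).** *Let $A$ satisfy (2.1), and let $Q\in\mathbb R^{n\times l}$ be orthonormal with $\sin\angle_k(V_k,Q)\le\eta<1$. Let $\widehat G$ be symmetric with $\|\widehat G-Q^\top A^\top AQ\|\le\delta$, and let $Y$ contain its $k$ leading eigenvectors. Then*
$$\sin^2\angle_k(V_k,QY)\le(\eta^2+2\delta)/\gamma.$$

*Proof.* The range of $QQ^\top V_k$ has dimension $k$. Each unit vector $x$ in it satisfies $\|Ax\|^2\ge\|V_k^\top x\|^2\ge1-\eta^2$. Hence the $k$-th eigenvalue of $\widehat G$ is at least $1-\eta^2-\delta$. For every unit $x$ in the range of $QY$, it follows that
$$1-\eta^2-2\delta\le\|Ax\|^2\le1-\gamma\|(I-V_kV_k^\top)x\|^2.\qquad∎$$
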